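# A short proof of the $\epsilon^{-1}$ iteration bound for the MAXCUT and graph coloring semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iyengar, Phillips and Stein solve the semidefinite relaxations of MAXCUT (with nonnegative weights summing to 1) and of graph coloring on $n$ vertices to additive error $\epsilon$, using $O(\epsilon^{-1}n\log n)$ matrix exponentials. We give a short proof that $\lceil 8\epsilon^{-1}n\sqrt{\ln n}\,\rceil$ exponentials of the same kind suffice to find feasible primal and dual solutions of this accuracy, assuming exact real arithmetic. One argument serves both problems. It telescopes a single potential and uses no entropy, Bregman distance or derivative of a matrix function. The iteration is a case of a known primal-dual method, so the contribution is the proof.

## 1 Introduction

Many approximation algorithms spend most of their time solving a semidefinite program (SDP). The standard examples are the MAXCUT algorithm of Goemans and Williamson [7] and the coloring algorithm of Karger, Motwani and Sudan [12]. Both tolerate a small error $\epsilon$ in the SDP. Klein and Lu [13] exploited this with Lagrangian methods whose iteration counts grow like $\epsilon^{-2}$ for MAXCUT and $\epsilon^{-4}$ for coloring.

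Iyengar, Phillips and Stein [9] brought both exponents down to one, building on Nesterov [16] and on Bienstock and Iyengar [3]. Their subroutine evaluates, up to normalization,

$$\mathbf R(\mathbf Y)=\frac{e^{\mathbf Y}}{\mathbf{Tr}(e^{\mathbf Y})} \tag{1}$$

for a symmetric matrix $\mathbf Y$ supported on the diagonal and the edges of the graph. Let $Q(n)$ be the cost of one evaluation. For a graph with $n$ vertices and $m$ edges, Theorems 1–4 of [9] give an $\epsilon$-optimal primal-dual pair in time $O(\epsilon^{-1}Q(n)\,n\log n)$ for MAXCUT and $O(\epsilon^{-1}Q(n)\,n\sqrt{\log n\log m})$ for coloring. The analysis smooths the dual, runs an estimate-sequence induction in relative entropy, and recovers the primal solution by a further argument.

We obtain these conclusions from the same subroutine and a different outer loop, with $\sqrt{\log n}$ as the logarithmic factor for both problems. As in [9], the MAXCUT weights are nonnegative and sum to 1, the error is additive, and we count real arithmetic operations. The proof has three parts.

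(a) Both SDPs reduce to minimizing the largest eigenvalue over a convex set of constant diameter. A single formula restores exact feasibility for both (Theorem 1).

(b) A three-line iteration solves the eigenvalue problem with error $O(1/T)$ after $T$ steps. One potential bounds the primal and dual errors together (Theorem 2).

(c) The one inequality we need for the matrix exponential follows from Jensen's inequality and Taylor's formula for the scalar exponential (Lemma 1).

Several other routes to an $\epsilon^{-1}$ bound are known. Smoothing [10, 17] combines an accelerated gradient method with a bound on the second derivative of $\ln\mathbf{Tr}(e^{\mathbf Y})$. The prox-method of Nemirovski [15] and the optimistic methods of [18, 19] are the usual shorter alternatives; see [2, 20] for matrix versions of the latter. With matrix exponentials as steps, their analyses rest on the strong convexity of the von Neumann entropy, followed by Bregman-distance estimates or a regret bound for each player.

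The closest work is that of Chambolle and Pock [5], whose Bregman primal-dual method contains our iteration as a special case. The cancellation in Theorem 2, between a player who predicts and one who moves second, is also known from Wang and Abernethy [21] and Wang et al. [22]. Malitsky [14] analyzes the Euclidean form of the method by eliminating one of its variables. The function $\ln\mathbf{Tr}(e^{\mathbf Y})$ is the usual potential for matrix multiplicative weights [1], and eigenvalue formulations of the MAXCUT bound go back to Delorme and Poljak [6]. What we add is a direct derivation that needs neither the entropy nor the convergence theory of these methods, together with the common repair step in (a).

We do not claim the best running time. Zhao [23] obtains the rate $O(\log n/T)$ for a MAXCUT-type relaxation using dense matrix logarithms, and Jambulapati and Tian [11] give fast algorithms for box-constrained spectral games. We also do not treat the general packing programs that are outlined in [9] and developed in [10].

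Section 2 fixes notation and Section 3 gives the reduction. Section 4 contains the algorithm and the main result, Theorem 3. Section 5 compares our subroutine calls with those of [9]. Lemma 1 is proved in Appendix A.

## 2 Notation and definitions

All matrices are real, symmetric and $n\times n$. We write $\mathbf A\bullet\mathbf B=\mathbf{Tr}(\mathbf{AB})$ and $\|\mathbf A\|^2=\mathbf A\bullet\mathbf A$. Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and let

$$\mathcal X=\{\mathbf X:\mathbf X\succeq\mathbf 0,\ \mathbf{Tr}(\mathbf X)=1\}.$$

Every $\mathbf X\in\mathcal X$ has $\|\mathbf X\|\le1$. For a nonempty closed convex set $\mathcal K$ of matrices, $\Pi_{\mathcal K}$ is the nearest-point projection in this norm. A pair $(\bar{\mathbf X},\bar{\mathbf M})\in\mathcal X\times\mathcal K$ is a *$\delta$-saddle-point for $\mathcal K$* if

$$\lambda_{\max}(\bar{\mathbf M})\le\bar{\mathbf X}\bullet\mathbf N+\delta\qquad\text{for all }\mathbf N\in\mathcal K. \tag{2}$$

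An *$\epsilon$-optimal primal-dual pair* consists of feasible solutions of an SDP and its dual whose objective values differ by at most $\epsilon$.

The graph has $n\ge2$ vertices and a set $E$ of $m\ge1$ edges. For $\mathbf v\in\Delta_m$, let $\mathbf A(\mathbf v)$ have the entry $v_e/2$ in positions $(i,j)$ and $(j,i)$ for each edge $e=\{i,j\}$, and zeros elsewhere. Thus $\mathbf A(\mathbf v)\bullet\mathbf X=\sum_e v_ex_e$. The vector $\mathbf d(\mathbf v)$ of weighted degrees has entries summing to 2.

We count arithmetic operations on real numbers. Since (1) is a full matrix, $Q(n)=\Omega(n^2)$. We use one algorithmic fact without proof: the Euclidean projection of a point of $\mathbb R^k$ onto $\Delta_k$ can be computed in $O(k)$ operations [4].

## 3 The SDP relaxations for MAXCUT and graph coloring

Given weights $\mathbf w\in\Delta_m$, let $\mathbf L=\mathbf{diag}(\mathbf d(\mathbf w))-2\mathbf A(\mathbf w)$ be the Laplacian. The MAXCUT relaxation and its dual are

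$$\max\{\mathbf L\bullet\mathbf X:\mathbf{diag}(\mathbf X)\le\mathbf 1,\ \mathbf X\succeq\mathbf 0\},\qquad \min\{\mathbf 1^T\mathbf y:\mathbf{diag}(\mathbf y)\succeq\mathbf L,\ \mathbf y\ge\mathbf 0\}. \tag{3}$$

The coloring relaxation and its dual are

$$\begin{aligned}&\max\{\zeta:\mathbf{diag}(\mathbf X)\le\mathbf 1,\ x_e+\zeta\le0\ (e\in E),\ \mathbf X\succeq\mathbf 0\},\\ &\min\{\mathbf 1^T\mathbf u:\mathbf{diag}(\mathbf u)+\mathbf A(\mathbf v)\succeq\mathbf 0,\ \mathbf u\ge\mathbf 0,\ \mathbf v\in\Delta_m\}.\end{aligned} \tag{4}$$

The two problems differ in whether the edge weights are fixed or chosen by the dual. Put $\mathcal P=\{\mathbf w\}$ for MAXCUT and $\mathcal P=\Delta_m$ for coloring, and define

$$\mathcal K=\{-\mathbf{diag}(\mathbf p)-\mathbf A(\mathbf v):\mathbf p\in\Delta_n,\ \mathbf v\in\mathcal P\}. \tag{5}$$

**Theorem 1** *Let $(\bar{\mathbf X},\bar{\mathbf M})$ be an $(\epsilon/n)$-saddle-point for the set (5), where $\bar{\mathbf M}=-\mathbf{diag}(\bar{\mathbf p})-\mathbf A(\bar{\mathbf v})$. Let $c=\max_i\bar x_{ii}$, and form $\widehat{\mathbf X}$ from $\bar{\mathbf X}/c$ by raising every diagonal entry to 1. Set*

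$$\zeta=-\max_{\mathbf v\in\mathcal P}\mathbf A(\mathbf v)\bullet\widehat{\mathbf X},\qquad \widehat{\mathbf u}=\bar{\mathbf p}+\frac{\zeta+\epsilon-1}{n}\,\mathbf 1 .$$

*For coloring, $(\zeta,\widehat{\mathbf X})$ and $(\widehat{\mathbf u},\bar{\mathbf v})$ are an $\epsilon$-optimal primal-dual pair for (4). For MAXCUT, $\widehat{\mathbf X}$ and $\widehat{\mathbf y}=\mathbf d(\mathbf w)+2\widehat{\mathbf u}$ are a $2\epsilon$-optimal primal-dual pair for (3).*

**Proof:** The matrix $\widehat{\mathbf X}$ is positive semidefinite with unit diagonal, so its entries lie in $[-1,1]$ and $\zeta\le1$. Also $c\ge1/n$. In (2), take $\mathbf N=-\mathbf{diag}(\mathbf e_i)-\mathbf A(\mathbf v)$, where $i$ attains $c$ and $\mathbf v$ attains $\zeta$. Because $\mathbf A(\mathbf v)$ has zero diagonal, $\bar{\mathbf X}\bullet\mathbf N=-c(1-\zeta)$. Therefore

$$\lambda_{\max}(\bar{\mathbf M})\le-c(1-\zeta)+\frac{\epsilon}{n}\le\frac{\zeta+\epsilon-1}{n}.$$

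This says that $\mathbf{diag}(\widehat{\mathbf u})+\mathbf A(\bar{\mathbf v})\succeq\mathbf 0$, which also forces $\widehat{\mathbf u}\ge\mathbf 0$. Since $\mathbf 1^T\widehat{\mathbf u}=\zeta+\epsilon$, the claim for coloring follows.

For MAXCUT, $\mathbf{diag}(\widehat{\mathbf y})-\mathbf L=2(\mathbf{diag}(\widehat{\mathbf u})+\mathbf A(\mathbf w))\succeq\mathbf 0$. The objective values are $\mathbf L\bullet\widehat{\mathbf X}=2+2\zeta$ and $\mathbf 1^T\widehat{\mathbf y}=2+2\zeta+2\epsilon$. ■

## 4 Computing the approximate saddle-point

Let $F(\mathbf Z)=\ln\mathbf{Tr}(e^{\mathbf Z})$. Then $F(\mathbf 0)=\ln n$ and $F(\mathbf Z)\ge\lambda_{\max}(\mathbf Z)$. The only other fact we need about $F$ is the following.

**Lemma 1** *For all symmetric $\mathbf Y$ and $\mathbf Z$,*

$$F(\mathbf Z)\ge F(\mathbf Y)+\mathbf R(\mathbf Y)\bullet(\mathbf Z-\mathbf Y). \tag{6}$$

*If $\|\mathbf Z-\mathbf Y\|\le\frac12$, then also*

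$$F(\mathbf Z)\le F(\mathbf Y)+\mathbf R(\mathbf Y)\bullet(\mathbf Z-\mathbf Y)+\|\mathbf Z-\mathbf Y\|^2. \tag{7}$$

The procedure in Figure 1 keeps a running sum $\mathbf Z_t$ of points of $\mathcal K$. It evaluates (1) at the point the sum would reach if its last term were repeated. The quadratic error in (7) is then the squared length of the projected step, and the projection pays for exactly this quantity.

> LOOKAHEAD$(\mathcal K,\mathbf M_0,T)$
>
> $\mathbf Z_0\leftarrow\mathbf 0$
>
> **for** $t\leftarrow0$ **to** $T-1$ **do**
>
> $\qquad\mathbf X_t\leftarrow\mathbf R(\mathbf Z_t+\mathbf M_t)$
>
> $\qquad\mathbf M_{t+1}\leftarrow\Pi_{\mathcal K}(\mathbf M_t-\tfrac12\mathbf X_t)$
>
> $\qquad\mathbf Z_{t+1}\leftarrow\mathbf Z_t+\mathbf M_{t+1}$
>
> **return** $\bar{\mathbf X}=\frac1T\sum_{t=0}^{T-1}\mathbf X_t$ and $\bar{\mathbf M}=\frac1T\mathbf Z_T$

Figure 1: Procedure LOOKAHEAD

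**Theorem 2** *Let $\mathcal K$ be any closed convex set of symmetric matrices, let $\mathbf M_0\in\mathcal K$, and let $T\ge1$. The output of LOOKAHEAD lies in $\mathcal X\times\mathcal K$ and satisfies*

$$\lambda_{\max}(\bar{\mathbf M})\le\bar{\mathbf X}\bullet\mathbf N+\frac{\ln n+\|\mathbf N-\mathbf M_0\|^2}{T}\qquad\text{for all }\mathbf N\in\mathcal K.$$

**Proof:** The outputs are averages of points of $\mathcal X$ and of $\mathcal K$. The projection satisfies $(\mathbf M_t-\frac12\mathbf X_t-\mathbf M_{t+1})\bullet(\mathbf N-\mathbf M_{t+1})\le0$ for every $\mathbf N\in\mathcal K$. This rearranges to

$$\mathbf X_t\bullet\mathbf M_{t+1}+\|\mathbf M_{t+1}-\mathbf M_t\|^2\le\mathbf X_t\bullet\mathbf N+\|\mathbf N-\mathbf M_t\|^2-\|\mathbf N-\mathbf M_{t+1}\|^2. \tag{8}$$

Taking $\mathbf N=\mathbf M_t$ and using $\|\mathbf X_t\|\le1$ shows that $\|\mathbf M_{t+1}-\mathbf M_t\|\le\frac12$.

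Now let $\mathbf Y=\mathbf Z_t+\mathbf M_t$, so that $\mathbf Z_{t+1}-\mathbf Y=\mathbf M_{t+1}-\mathbf M_t$. Apply (7) at $\mathbf Z_{t+1}$ and (6) at $\mathbf Z_t$, and subtract:

$$F(\mathbf Z_{t+1})-F(\mathbf Z_t)\le\mathbf X_t\bullet\mathbf M_{t+1}+\|\mathbf M_{t+1}-\mathbf M_t\|^2. \tag{9}$$

The right side of (9) is the left side of (8). Hence the potential $F(\mathbf Z_t)+\|\mathbf N-\mathbf M_t\|^2$ grows by at most $\mathbf X_t\bullet\mathbf N$ in step $t$. Summing over $t$ gives

$$T\lambda_{\max}(\bar{\mathbf M})\le F(\mathbf Z_T)\le\ln n+\|\mathbf N-\mathbf M_0\|^2+T\,\bar{\mathbf X}\bullet\mathbf N.\qquad■$$

**Theorem 3** *For every $\epsilon>0$, an $\epsilon$-optimal primal-dual pair can be computed with $T$ exact evaluations of (1), in total time $O(T\,Q(n))$, where*

- *$T=\lceil8\epsilon^{-1}n\sqrt{\ln n}\,\rceil$ for the MAXCUT relaxation (3) with weights $\mathbf w\in\Delta_m$;*
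- *$T=\lceil4\epsilon^{-1}n\sqrt{\ln n}\,\rceil$ for the coloring relaxation (4).*

**Proof:** Let $\mathcal K$ be the set (5). In the coordinates $(\mathbf p,\mathbf v)$, squared distance is $\|\mathbf p-\mathbf p'\|_2^2+\frac12\|\mathbf v-\mathbf v'\|_2^2$, which is at most 3 on $\mathcal K$. Run LOOKAHEAD on $\beta\mathcal K$ with $\beta=\sqrt{\ln n}$, starting anywhere, and divide $\bar{\mathbf M}$ by $\beta$. By Theorem 2 the result is a $\delta$-saddle-point for $\mathcal K$ with

$$\delta=\frac{\ln n+3\beta^2}{\beta T}=\frac{4\sqrt{\ln n}}{T}.$$

This is at most $\epsilon/(2n)$ for MAXCUT and at most $\epsilon/n$ for coloring, so Theorem 1 gives the required pair.

The formula for the distance also shows that the projection acts on $\mathbf p$ and $\mathbf v$ separately. It therefore amounts to at most two simplex projections and costs $O(n+m)$. Apart from (1), each iteration takes time $O(n^2)$, as does the construction in Theorem 1. ■

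Theorems 2 and 4 of [9] are phrased in terms of the functions

$$\begin{aligned}\phi_{\rm cut}(\mathbf X,\mathbf u)&=n\,\mathbf L\bullet\mathbf X-5n\sum_iu_i(nx_{ii}-1),\\ \phi_{\rm col}(\mathbf X,\mathbf u,\mathbf v)&=n\,\mathbf 1^T\mathbf u-n\,(n\,\mathbf{diag}(\mathbf u)+\mathbf A(\mathbf v))\bullet\mathbf X.\end{aligned}$$

These are maximized over $\mathbf X\succeq\mathbf 0$ with $\mathbf{Tr}(\mathbf X)\le1$, and minimized over $\mathbf u\ge\mathbf 0$ with $\mathbf 1^T\mathbf u\le1$ and over $\mathbf v\in\Delta_m$. That form of the conclusion follows as well.

**Corollary 1** *Under the assumptions and time bounds of Theorem 3, one can compute a point of duality gap at most $\epsilon$ for $\phi_{\rm cut}$, and likewise for $\phi_{\rm col}$.*

**Proof:** We may assume $\mathbf 1^T\widehat{\mathbf u}\le1$. Otherwise replace $\widehat{\mathbf u}$ by $\frac12\mathbf d(\bar{\mathbf v})$, which has sum 1 and is feasible by diagonal dominance. Then $(\widehat{\mathbf X}/n,\widehat{\mathbf y}/(5n))$ and $(\widehat{\mathbf X}/n,\widehat{\mathbf u}/n,\bar{\mathbf v})$ lie in the respective domains. Since $\widehat{\mathbf X}$ has unit diagonal, minimizing $\phi$ against $\widehat{\mathbf X}/n$ gives the primal objective value. By dual feasibility, maximizing $\phi$ against the scaled dual solution gives the dual objective value. ■

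## 5 Computing the matrix exponential

In Theorem 3, the argument $\mathbf Z_t+\mathbf M_t$ is a sum of $t+1$ points of $\beta\mathcal K$. It thus equals $-s(\mathbf{diag}(\mathbf p)+\mathbf A(\mathbf v))$ with $s=(t+1)\beta$, $\mathbf p\in\Delta_n$ and $\mathbf v\in\mathcal P$. We can write it as

- $n\alpha(\mathbf L-5n\,\mathbf{diag}(\mathbf u))$ for MAXCUT, with $\alpha=s/(2n)$ and $\mathbf u=(\mathbf d(\mathbf w)+2\mathbf p)/(5n)$;
- $-n\alpha(n\,\mathbf{diag}(\mathbf u)+\mathbf A(\mathbf v))$ for coloring, with $\alpha=s/n$ and $\mathbf u=\mathbf p/n$.

These are the matrices exponentiated by the routines SMOOTHGRAD and SMOOTHGRADCOLORING of [9], with $\mathbf u$ in the same domain. Our $\alpha$ varies with $t$, but for $\epsilon\le1$ it stays within the order $\epsilon^{-1}\log n$ used there. Dividing the output of either routine by its trace gives (1). So $Q(n)$ has the same meaning here as in [9], and any bound on it carries over. With the usual $O(n^3)$ cost for an eigendecomposition we get the following.

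**Corollary 2** *For $0<\epsilon\le1$, an $\epsilon$-optimal primal-dual pair for (3) with $\mathbf w\in\Delta_m$, or for (4), can be computed in time $O(\epsilon^{-1}n^4\sqrt{\log n})$.*

For sparse graphs, [9] proposes a Lanczos approximation of the exponential. We do not reprove its cost, but note that errors in the subroutine do not accumulate. Suppose that, in the run of Theorem 3, each call returns some $\mathbf X_t\in\mathcal X$ within distance $\eta$ of (1). Then (8) is unchanged, and the right side of (9) gains at most $\eta\|\mathbf M_{t+1}\|\le2\beta\eta$. Hence $\delta$ grows by at most $2\eta$, and accuracy $\eta=O(\epsilon/n)$ suffices for an $O(\epsilon)$-optimal pair.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *Proc. 39th STOC*, 2007.

[2] A. Barakat, W. Lin, J. Lazarsfeld, and A. Varvitsiotis. Optimistic online learning in symmetric cone games. arXiv:2504.03592.

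[3] D. Bienstock and G. Iyengar. Solving fractional packing problems in $O^*(1/\epsilon)$ iterations. In *Proc. 36th STOC*, 146–155, 2004.

[4] P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.*, 3:163–166, 1984.

[5] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159:253–287, 2016.

[6] C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. *Math. Program.*, 62:557–574, 1993.

[7] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[8] A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.*, 20:37–39, 1953.

[9] G. Iyengar, D. J. Phillips, and C. Stein. Approximation algorithms for semidefinite packing problems with applications to MAXCUT and graph coloring. In *Proc. IPCO*, 152–166, 2005. Theorem numbers refer to the manuscript of November 15, 2004.

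[10] G. Iyengar, D. J. Phillips, and C. Stein. Approximating semidefinite packing programs. *SIAM J. Optim.*, 21:231–268, 2011.

[11] A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

[12] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM*, 45:246–265, 1998.

[13] P. Klein and H.-I. Lu. Efficient approximation algorithms for semidefinite programs arising from MAX CUT and COLORING. In *Proc. 28th STOC*, 338–347, 1996.

[14] Y. Malitsky. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602.

[15] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15:229–251, 2004.

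[16] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.

[17] Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Math. Program.*, 110:245–259, 2007.

[18] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *Proc. NIPS*, 2013.

[19] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. In *Proc. NIPS*, 2015.

[20] F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, and M. I. Jordan. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. arXiv:2311.10859.

[21] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *Proc. NeurIPS*, 2018.

[22] G. Wang, R. Hanashiro, E. Guha, and J. Abernethy. On accelerated perceptrons and beyond. arXiv:2210.09371.

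[23] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.

## A Proof of Lemma 1

Inequality (6) is the Peierls–Bogoliubov inequality. We prove it together with (7) by comparing two eigenbases, a device familiar from Hoffman and Wielandt [8] and from the standard proof of Klein's trace inequality.

Subtracting $F(\mathbf Y)\mathbf I$ from both $\mathbf Y$ and $\mathbf Z$ affects neither claim. We may therefore assume that $\mathbf{Tr}(e^{\mathbf Y})=1$, so that $F(\mathbf Y)=0$ and $\mathbf R(\mathbf Y)=e^{\mathbf Y}$.

Let $\mathbf a_i$ and $\mathbf b_j$ be orthonormal eigenbases of $\mathbf Z$ and $\mathbf Y$, with eigenvalues $z_i$ and $y_j$. The numbers $q_{ij}=(\mathbf a_i^T\mathbf b_j)^2$ have all row and column sums equal to 1. Since $\mathbf a_i^T(\mathbf Z-\mathbf Y)\mathbf b_j=(z_i-y_j)\,\mathbf a_i^T\mathbf b_j$, we have

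$$\mathbf{Tr}(e^{\mathbf Z})=\sum_{i,j}q_{ij}e^{z_i},\qquad e^{\mathbf Y}\bullet(\mathbf Z-\mathbf Y)=\sum_{i,j}q_{ij}e^{y_j}(z_i-y_j),\qquad\|\mathbf Z-\mathbf Y\|^2=\sum_{i,j}q_{ij}(z_i-y_j)^2 .$$

The weights $q_{ij}e^{y_j}$ sum to 1. Jensen's inequality gives

$$F(\mathbf Z)=\ln\sum_{i,j}q_{ij}e^{y_j}e^{z_i-y_j}\ge\sum_{i,j}q_{ij}e^{y_j}(z_i-y_j),$$

which is (6).

If $\|\mathbf Z-\mathbf Y\|\le\frac12$, then every $z_i\le\frac12$, because every $y_j\le0$. As $e^{1/2}<2$, Taylor's formula gives

$$e^{z_i}\le e^{y_j}+e^{y_j}(z_i-y_j)+(z_i-y_j)^2 .$$

Summing with the weights $q_{ij}$ yields $\mathbf{Tr}(e^{\mathbf Z})\le1+e^{\mathbf Y}\bullet(\mathbf Z-\mathbf Y)+\|\mathbf Z-\mathbf Y\|^2$. Now (7) follows from $\ln x\le x-1$. ■
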